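# The Least Periodic Coupling that Inhibits Consensus of Damped Oscillators on All Networks with a Large Hub

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic modulation of the coupling can inhibit second-order consensus if it is tuned to the Laplacian spectrum of the network. We determine the amplitude needed when the network is unknown. For linear oscillators with damping $d$ and coupling gain $\gamma$, we ask for one periodic waveform that inhibits consensus on all connected graphs with at most $n$ nodes and a node of degree at least $\Delta$. The waveform may depend on $n$. As $\Delta\to\infty$, the threshold amplitude at which this becomes possible for every $n$ is asymptotic to $(8d/\pi)^{1/2}(\gamma\Delta)^{-1/4}$. The lower bound follows from a sum rule and covers all waveforms and periods. To attain it, we construct a stationary signal with values $\pm1$ whose power spectrum is exactly $\omega^{-2}$ for $\omega\ge1$ and zero below.

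## I. Introduction

Networks of agents with inertia can agree on a common state through pairwise coupling alone [1]. Baumann, Sokolov and Tyloo [2] showed that this agreement fails if all couplings are multiplied by $1+h\sin\omega t$ with $\omega$ near twice a natural frequency $k$ of the network. For weakly damped oscillators, an amplitude of order $d/k$ suffices. They suggested that such signals could disrupt vehicle platoons or teams of robots.

Their resonance has relative width of order $h$, so the network must be known accurately. Later work also starts from a given network. Chikmagalur and Bamieh [3] computed instability tongues for forced subgraphs. Kauffman and Paulose [4] excite a whole band of a lattice, using either an amplitude proportional to the bandwidth or a spatial pattern adapted to the lattice.

In this paper we determine how far the choice of waveform can replace knowledge of the network. Fix $d,\gamma>0$. Let $h_\Delta$ be the infimum of all $h<1$ with the following property: for every $n$, some periodic coupling factor $f$ with mean $1$ and $|f-1|\le h$ inhibits consensus in the damped oscillator model on **every** connected graph with at most $n$ nodes and maximal degree at least $\Delta$.

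**Theorem.** *As $\Delta\to\infty$,*
$$
h_\Delta=(1+o(1))\,\sqrt{\frac{8d}{\pi}}\;(\gamma\Delta)^{-1/4}. \tag{1}
$$
*The lower bound holds even if only complete graphs are considered. The upper bound is achieved by modulations taking three values, under which disagreement grows exponentially for almost every initial condition.*

A tuned signal needs an amplitude of order $\Delta^{-1/2}$ on a complete graph of degree $\Delta$. Ignorance of the network therefore changes the exponent from $1/2$ to $1/4$.

Two of our tools are known. Sum rules for band gaps appear in electromagnetics [5] and in the spectral theory of strings [6], and we adapt that argument to damping and finite spectra. The growth rate of an oscillator under weak noise is proportional to $k^2$ times the noise spectrum at $2k$ [7,8], which already suggests the exponent in Eq. (1).

The main new step is to attain the sum rule under a bound on the *peak* amplitude. This calls for a two-valued signal with a prescribed spectrum. Deciding which spectra such signals can have is McMillan's realizability problem [9]. See [10] for necessary conditions and [11] for numerical constructions. We solve the required instance exactly, and know of no earlier solution.

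Section II introduces the model, derives the sum rule, constructs the signal and computes the growth it causes. Section III applies these results to networks and proves Eq. (1). We conclude in Sec. IV. One elementary inequality is proved in the Appendix.

## II. Model and theory

The damped oscillator model of Ref. [2] is
$$
\ddot{\mathbf x}+d\,\dot{\mathbf x}=-\gamma f(t)\,\mathbb L\,\mathbf x ,
$$
where $\mathbb L$ is the Laplacian of a connected undirected graph. A *modulation of amplitude* $h<1$ is a measurable function $f$, of any period $T$, with time average $\langle f\rangle=1$ and $|f-1|\le h$. It *inhibits consensus* if some solution fails to converge to a common position at rest.

Let $c$ be the coefficient of an eigenvector with eigenvalue $\lambda>0$. Setting $k=\sqrt{\gamma\lambda}$, $\delta=d/2$ and $q=e^{\delta t}c$ gives
$$
\ddot q+\big(k^2f(t)-\delta^2\big)q=0. \tag{2}
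$$
Write $e^{T\Gamma(k)}$ for the spectral radius of the monodromy matrix of Eq. (2). Consensus is inhibited exactly when $\Gamma(k)\ge\delta$ for some such mode. We call $k$ *excited* if $\Gamma(k)>\delta$. In that case almost every solution grows exponentially.

### A. Sum rule

Put $H=1-\langle\sqrt f\rangle\ge0$. The square root lies above its chord on $[1-h,1+h]$, so
$$
H\le 1-\tfrac12\big(\sqrt{1+h}+\sqrt{1-h}\big)=h^2/8+O(h^4). \tag{3}
$$

**Proposition A.** *Let $0<K<K'$ and $\sigma>0$. Suppose that every point of $[K,K']$ is within distance $\sigma$ of a real $k$ with $\Gamma(k)\ge\delta$. With $\eta=\sqrt{\sigma\delta}$, every $y>0$ satisfies*
$$
\frac2\pi(\delta-2\eta)\int_K^{K'}\frac{y\,\mathrm dx}{x^2+y^2}\le H\,(y+\eta)+\frac{\delta^2}{2y}. \tag{4}
$$

*Proof.* Let $k$ be complex. The trace $F(k)$ of the monodromy matrix is an entire function of $k^2$ of order at most $1/2$. If $F(k)=2\cos\theta$, some nonzero solution has $q(t+T)=e^{i\theta}q(t)$. Then
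$$
k^2\int_0^T f|q|^2=\int_0^T\big(|\dot q|^2+\delta^2|q|^2\big),
$$
so $k$ is real and nonzero. By Hadamard's theorem, $F-2\cos\theta$ is a constant times a product of factors $1-k^2/k_j^2$ with real $k_j$. Jensen's formula gives
$$
T\,\Gamma(k)=\frac1\pi\int_0^\pi\log|F(k)-2\cos\theta|\,\mathrm d\theta .
$$
Hence $\Gamma$ is positive and harmonic in the upper half-plane. Moreover, $\Gamma(x+iy)$ is even in $x$ and nondecreasing in $y\ge0$.

For $k=iy$ put $V=y^2f+\delta^2$. The Riccati equation $\dot u=V-u^2$ leaves $[\inf\sqrt V,\sup\sqrt V]$ invariant, so it has a positive periodic solution, and $\Gamma(iy)=\langle u\rangle$. Averaging gives $\langle u^2\rangle=\langle V\rangle$ and $\langle u\rangle=\langle V/u\rangle$. Therefore
$$
y\langle\sqrt f\rangle\le\tfrac12\langle u+V/u\rangle=\Gamma(iy)\le\sqrt{y^2+\delta^2}. \tag{5}
$$

In the Herglotz representation of $\Gamma$, the coefficient of $\operatorname{Im}k$ is $\lim_{y\to\infty}\Gamma(iy)/y\ge1-H$. Thus $v=\Gamma-(1-H)\operatorname{Im}k$ is nonnegative and harmonic.

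Harnack's inequality gives $|\partial_x\log\Gamma(x+i\eta)|\le1/\eta$. Together with the monotonicity in $y$, this yields
$$
v(x+i\eta)\ge\delta e^{-\sigma/\eta}-\eta\ge\delta-2\eta\qquad(K\le|x|\le K').
$$
By the Poisson formula on $\operatorname{Im}k>\eta$, the value $v(i(y+\eta))$ is at least the left side of Eq. (4). By Eq. (5) it is at most the right side. ∎

### B. Optimal two-valued signal

The proof indicates what an optimal signal should look like. Equation (3) is tight only for two-valued $f$. Equation (4) is tight only if the growth rate is constant above $K$ and negligible below. This leads to the following spectrum.

**Proposition B.** *There is a stationary process $g(s)\in\{-1,1\}$ with*
$$
\mathbb E\,g(0)g(s)=\int_1^\infty\frac{\cos\omega s}{\omega^2}\,\mathrm d\omega. \tag{6}
$$
*Each path has a period $2\pi\ell$ with $\ell\le3$, zero mean, and at most ten jumps per period. Moreover, $\mathbb E\,\ell^{-2}<\infty$.*

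*Proof.* We mix dilates of three random $\pm1$-valued waveforms $g_0$ satisfying $g_0(s+\pi)=-g_0(s)$. From now on $m$ denotes a positive odd integer. In terms of the Fourier coefficients of $g_0$, put $X_m=(\pi m/2)^2\,\mathbb E|\hat g_0(m)|^2$. Parseval's identity reads $\sum_m X_m/m^2=\pi^2/8$.

*(i) Square wave.* Here $X_m=1$ for all $m$.

*(ii) Notched wave.* Notches are a standard way to shape harmonics in power electronics [12]. On $(0,\pi)$ let $g_0=1$ on $(a,\pi-a)$ and $g_0=-1$ elsewhere, with a random $a\in[0,\pi/2]$. Then
$$
X_m=\mathbb E(1-2\cos ma)^2=3-2\,\mathbb E(2\cos ma-\cos2ma).
$$
Let $a$ have density proportional to the solution of
$$
w(a)=\tfrac12\cos a+\tfrac14\Big[w\big(\tfrac a2\big)-w\big(\tfrac{\pi-a}2\big)\Big].
$$
The right side is a contraction of $C[0,\pi/2]$ that preserves nonnegative nonincreasing functions. So $w$ exists, is nonnegative and is not identically zero. As $m$ is odd,
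$$
\int_0^{\pi/2}w\cos2ma\,\mathrm da=\frac12\int_0^{\pi/2}\Big[w\big(\tfrac a2\big)-w\big(\tfrac{\pi-a}2\big)\Big]\cos ma\,\mathrm da=\int_0^{\pi/2}(2w-\cos a)\cos ma\,\mathrm da .
$$
Since $\int_0^{\pi/2}\cos a\cos ma\,\mathrm da=0$ for $m\ge3$, we obtain
$$
X_m=3\quad(m\ge3),\qquad X_1=3-\pi^2/4, \tag{7}
$$
where $X_1$ follows from Parseval's identity. Exchanging square waves for notched waves in the ratio three to one therefore changes only the fundamental.

*(iii) Wave without fundamental.* We use the sign of a Blaschke product, as in the classical moment problem [13]. Let $\alpha$ be uniform in the unit disk and let $\phi$ be an independent uniform angle. Set
$$
b(z)=\frac{z-\alpha}{1-\bar\alpha z},\qquad g_0(s)=\operatorname{sgn}\operatorname{Im}\big[e^{i\phi}e^{3is}b(e^{2is})\big].
$$
The bracket winds monotonically five times around the unit circle, so $g_0$ has ten jumps per period.

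Write $b(z)^j/j=\sum_{l\ge0}a_{jl}z^l$. Inserting $\operatorname{sgn}\sin\theta=\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin j\theta$ and averaging over $\phi$ gives
$$
X_m=m^2\sum_{\substack{3j+2l=m\\ j\ge1,\ l\ge0}}\mathbb E|a_{jl}|^2. \tag{8}
$$
In particular $X_1=0$.

With $Q=1+\alpha u-\bar\alpha z-uz$ we have $\sum a_{jl}u^jz^l=\log(1-\bar\alpha z)-\log Q$. The operator $u\partial_u+z\partial_z$ maps $-\log Q$ to $(1+uz)/Q-1$. Writing $1/Q=\sum Y_{jl}u^jz^l$ and $N=j+l$, we find for $j\ge1$
$$
Na_{jl}=Y_{jl}+Y_{j-1,l-1},\qquad Y_{jl}=\sum_{\kappa=0}^{\min(j,l)}\frac{(N-\kappa)!\,(-\alpha)^{j-\kappa}\bar\alpha^{\,l-\kappa}}{\kappa!\,(j-\kappa)!\,(l-\kappa)!},
$$
with $Y_{j-1,-1}=0$. Up to sign, the $Y_{jl}$ are the Zernike polynomials. They are orthogonal on the disk, with $\mathbb E|Y_{jl}|^2=1/(N+1)$ [14]. Hence
$$
\mathbb E|a_{jl}|^2=\frac1{N(N-1)}-\frac1{N(N+1)}\quad(l\ge1),\qquad \mathbb E|a_{j0}|^2=\frac1{N^2}-\frac1{N(N+1)}.
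$$
In Eq. (8), $N$ runs over the integers in $[m/3,(m-1)/2]$. The sum telescopes, and for $m\ge3$
$$
\frac{X_m}{m^2}=-\frac4{m^2-1}+\begin{cases}9/m^2,&3\mid m,\\[2pt] 1/\big(\lfloor m/3\rfloor\lceil m/3\rceil\big),&3\nmid m.\end{cases} \tag{9}
$$

*The mixture.* With $X_m$ from Eq. (9), define
$$
p(\ell)=\tfrac14\big[(3-\ell)_+^2-9(1-3\ell)_+^2\big],\qquad
S(\omega)=\sum_{m\le\omega}p\Big(\frac m\omega\Big)+\sum_{m>\omega}\frac{X_m}5\,p\Big(\frac m\omega\Big)-\omega. \tag{10}
$$
We have $p\ge0$ on $[0,\infty)$, and $p=12\ell-20\ell^2$ on $[0,1/3]$. The Appendix shows that
$$
0\le S(\omega)\le\frac{\pi^2}{12}\,p(1/\omega)\qquad(\omega\ge1). \tag{11}
$$

Choose the waveform and the scale $\ell$ with density $\pi^2\ell/8$ times the following weight.

| Waveform | Range | Weight |
|---|---|---|
| (i) | $0<\ell\le1$ | $p(\ell)-12\,S(1/\ell)/\pi^2$ |
| (ii) | $0<\ell\le1$ | $4\,S(1/\ell)/\pi^2$ |
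| (iii) | $1<\ell<3$ | $p(\ell)/5$ |

The weights are nonnegative by Eq. (11). Put $g(s)=g_0(s/\ell+\theta)$ with an independent uniform angle $\theta$. Given the type of waveform and $\ell$, the covariance is $\frac8{\pi^2}\sum_mX_mm^{-2}\cos(ms/\ell)$.

Now integrate over $\ell$ and substitute $\omega=m/\ell$. No frequency below $1$ occurs, because waveform (iii) has no fundamental. For $\omega\ge1$, Eqs. (7) and (10) give the spectral density
$$
\omega^{-3}\Big[\sum_{m\le\omega}p(m/\omega)-S(\omega)+\sum_{m>\omega}\frac{X_m}{5}\,p(m/\omega)\Big]=\omega^{-2}.
$$
This is Eq. (6). Its value at $s=0$ shows that the mixing measure has total mass one. The density of $\ell$ is $O(\ell^2)$ near zero, so $\mathbb E\,\ell^{-2}<\infty$. ∎

### C. Amplitude growth

We now turn the signal into a periodic modulation. We use the phase expansion of Pastur and Figotin [8], with random pauses that make it uniform in $k$.

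**Proposition C.** *For every $\varepsilon\in(0,1/12)$ there is $c_\varepsilon>0$ with the following property. If $0<d/K<c_\varepsilon$, then for every finite subset of $[K,\infty)$ some three-valued modulation excites all its points. The amplitude depends only on $\varepsilon$ and $d/K$, and as $d/K\to0$ it satisfies*
$$
h^2=(1+o(1))\,\frac{1+\varepsilon}{1-12\varepsilon}\,\frac{8d}{\pi K}. \tag{12}
$$

*Proof.* Rescale time so that $2K=1+\varepsilon$. Define $r>0$ and $h$ by
$$
\delta=\tfrac\pi2(1-12\varepsilon)r^2,\qquad h=e^{4r}-1.
$$
This gives Eq. (12). All implied constants below depend only on $\varepsilon$.

*Blocks.* For a compactly supported step function $\chi$ with jumps $[\chi]_s$, put
$$
G(\omega)=\sum_s[\chi]_s\,e^{i\omega s}=-i\omega\int\chi(s)e^{i\omega s}\,\mathrm ds .
$$
First let $\chi$ be $g$ restricted to $[0,L]$. For $\omega\ge1+\varepsilon$, Eq. (6) gives
$$
\mathbb E|G(\omega)|^2=\int_{|\xi|\ge1}\frac{\omega^2}{\xi^2}\,\frac{2\sin^2((\xi-\omega)L/2)}{(\xi-\omega)^2}\,\mathrm d\xi\ge\frac{\pi L-4/\varepsilon}{(1+\varepsilon)^2},
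$$
where we kept only $|\xi-\omega|\le\varepsilon$.

We modify $\chi$ in two ways. First, we append a pulse of height $\pm1$ and length at most $3\pi$ so that $\int\chi=0$. This changes $G$ by at most $2$. Second, we replace $\chi$ by zero if $\ell<\ell_0$. Since $|G|$ is at most a constant times $1+L/\ell$ and $\mathbb E\,\ell^{-2}<\infty$, the loss in $\mathbb E|G|^2$ tends to zero with $\ell_0$, uniformly in $\omega$.

A *block* consists of $\chi$ on $[0,L+3\pi]$, followed by a pause on which $\chi=0$. The pause has an independent length $D$, uniform in $[0,2/\varepsilon]$. A block thus has length at most $L'=L+3\pi+2/\varepsilon$. Fix $L$ large and then $\ell_0$ small, so that
$$
\mathbb E|G(\omega)|^2\ge(1-2\varepsilon)\pi L'\qquad(\omega\ge1+\varepsilon). \tag{13}
$$
The number of jumps in a block is now bounded.

On a block set $f=e^{4r\chi(s)}$, and define physical time by $\mathrm dt=\mathrm ds/\sqrt f$. Then $|f-1|\le h$, and the block lasts at most $e^{2r}L'$. The mean of $f$ over the block is exactly $1$, because $\int(f-1)\,\mathrm dt=2\sinh(2r)\int\chi\,\mathrm ds=0$.

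*Action of one block.* Let $k\ge K$, $\nu=\sqrt{k^2f-\delta^2}$ and $Z=\nu^{1/2}q+i\nu^{-1/2}\dot q$. Between jumps $\dot Z=-i\nu Z$, and $\nu\,\mathrm dt=(k+O(r^4))\,\mathrm ds$. At a jump,
$$
Z\mapsto Z\cosh\rho+\bar Z\sinh\rho,\qquad\rho=\tfrac12[\log\nu]_s=r[\chi]_s+O(r^4).
$$
Composing these area-preserving maps, a block acts as
$$
Z\mapsto e^{-i(\Psi+\nu_0D)}\,\frac{Z+\beta\bar Z}{\sqrt{1-|\beta|^2}},\qquad\beta=rG(2k)+O(r^2).
$$
Here $\nu_0=\sqrt{k^2-\delta^2}$, and $\beta$ and the real phase $\Psi$ do not depend on $D$. In terms of $\zeta=\bar Z/Z$, the increment of $\log|Z|$ is
$$
\tfrac12|\beta|^2+\operatorname{Re}\big(\beta\zeta-\tfrac12\beta^2\zeta^2\big)+O(r^3), \tag{14}
$$
and $\zeta$ becomes $\zeta'=e^{2i(\Psi+\nu_0D)}(\zeta+\bar\beta)/(1+\beta\zeta)$.

*Independent blocks.* Concatenate independent blocks, starting from an independent $Z$ uniform on the unit circle. The incoming $\zeta$ is then independent of the current block.

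For small $r$ we have $2\nu_0\ge1$, and $(\zeta+\bar\beta)/(1+\beta\zeta)$ is within $3|\beta|$ of $\zeta$. Also $|\mathbb Ee^{i\xi D}|\le\varepsilon$ for $\xi\ge1$. Therefore
$$
|\mathbb E\zeta'|\le\varepsilon\big(|\mathbb E\zeta|+3\,\mathbb E|\beta|\big),\qquad|\mathbb E\zeta'^2|\le\varepsilon .
$$
By induction, $|\mathbb E\zeta|\le4\varepsilon\,\mathbb E|\beta|$ and $|\mathbb E\zeta^2|\le\varepsilon$ before every block. By Eqs. (13) and (14), each mean increment is at least
$$
\tfrac12(1-9\varepsilon)\,\mathbb E|\beta|^2-O(r^3)\ \ge\ \tfrac\pi2(1-11\varepsilon)r^2L'-O(r^3)\ >\ \delta e^{2r}L' .
$$
This holds for all $k\ge K$ once $r$ is below a threshold depending only on $\varepsilon$.

Let $\Pi_N$ be the map of the first $N$ blocks. For bounded, independent, identically distributed matrices of determinant one, $N^{-1}\log\|\Pi_N\|$ converges almost surely to the limit of its expectation [15]. Thus for each $k\ge K$, almost surely,
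$$
\lim_{N\to\infty}N^{-1}\log\|\Pi_N\|>\delta e^{2r}L'. \tag{15}
$$

*Periodic repetition.* Repeat the first $N$ blocks periodically. This gives a modulation with period $T\le Ne^{2r}L'$, whose monodromy matrix is conjugate to $\Pi_N$. Write $\Pi_NZ=e^{-i\nu_0D_N}(U_NZ+V_N\bar Z)$, where $D_N$ is the last pause and is independent of $(U_N,V_N)$. Then
$$
\|\Pi_N\|\le2|U_N|,\qquad\operatorname{tr}\Pi_N=2|U_N|\cos(\nu_0D_N-\arg U_N).
$$
Hence $|\operatorname{tr}\Pi_N|\ge\|\Pi_N\|/N$ with probability $1-O(1/N)$. The spectral radius is at least $|\operatorname{tr}\Pi_N|/2$. By Eq. (15), each fixed $k\ge K$ is therefore excited with probability tending to one. For a finite set of values $k$ and large $N$, some realization excites them all. ∎

## III. Results on networks

### Complete graphs

The complete graph on $j$ nodes has the single nonzero Laplacian eigenvalue $j$. Suppose a modulation inhibits consensus on the complete graphs with $\Delta+1\le j\le(\Delta+1)^2$. Then $\Gamma(\sqrt{\gamma j})\ge\delta$ for all these $j$, and Proposition A applies with
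$$
K=\sqrt{\gamma(\Delta+1)},\qquad K'=K\sqrt{\Delta+1},\qquad\sigma=\gamma/K.
$$

Take $y=K^{3/4}$ and let $\Delta\to\infty$. Then $\eta\to0$, the integral in Eq. (4) equals $(1+o(1))y/K$, and $\delta^2/y=o(y/K)$. It follows that $H\ge(1-o(1))\,d/(\pi K)$. By Eq. (3),
$$
h^2\ge(1-o(1))\,\frac{8d}{\pi\sqrt{\gamma\Delta}},
$$
uniformly over waveforms and periods. This is the lower bound in Eq. (1).

### General networks

The largest eigenvalue of $\mathbb L$ is at least its largest diagonal entry. A graph with a node of degree at least $\Delta$ therefore has a mode with $k\ge\sqrt{\gamma\Delta}$. Only finitely many graphs have at most $n$ nodes, so Proposition C with $K=\sqrt{\gamma\Delta}$ excites a mode of each, at an amplitude independent of $n$. Letting $\Delta\to\infty$ and then $\varepsilon\to0$ gives the upper bound. This completes the proof of the theorem. ∎

If periodicity is dropped, the waveform need not depend on $n$ either. There are only countably many finite graphs. By Eq. (15), almost every infinite sequence of blocks inhibits consensus on all connected graphs with a node of degree at least $\Delta$ simultaneously, at the amplitude (12).

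## IV. Summary and Conclusions

We determined the asymptotically least amplitude at which a periodic coupling modulation inhibits consensus of damped oscillators on all networks of bounded size with a large hub. Below this amplitude, every waveform leaves some complete graph in the family reaching consensus. Above it, one waveform built from three kinds of rectangular wave defeats the whole family. The result is asymptotic in $\Delta$, and we have not estimated how the period must grow with $n$.

The second model of Ref. [2] replaces dissipation by velocity alignment of strength $\mu$, and it admits no such waveform. Its modes obey $\ddot c+\lambda f(\gamma c+\mu\dot c)=0$. With $z=c+\mu\dot c/\gamma$,
$$
\frac{\mu}{2\gamma}\,\frac{\mathrm d}{\mathrm dt}(c^2+z^2)=-c^2-\Big(\frac{\mu^2\lambda f}{\gamma}-1\Big)z^2 .
$$
Complete graphs with more than $\gamma/[\mu^2(1-h)]$ nodes therefore reach consensus under every modulation of amplitude $h<1$. On large complete graphs, velocity alignment withstands every such modulation, whereas fixed dissipation is overcome by untuned signals of vanishing amplitude.

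## Appendix: Positivity of the mixture

We prove Eq. (11). Write $S=S_0+S_1$, where
$$
S_0=\sum_mp(m/\omega)-\omega,\qquad S_1=\tfrac15\sum_{m>\omega}(X_m-5)\,p(m/\omega).
$$

*Formula for $S_0$.* For $x\ge0$ let $v$ be $x$ minus its nearest integer, and put $P(x)=v^3/3-v/12$. Then $|P|<1/62$. Integrating the identity $\sum_m(2x-m)_+=x^2-v^2$ gives
$$
\tfrac14\sum_m(2x-m)_+^2=x^3/3-x/12-P(x).
$$
Taking $x=3\omega/2$ and $x=\omega/6$ yields
$$
\omega^2S_0=\omega+81P(\omega/6)-P(3\omega/2),\qquad|\omega^2S_0-\omega|<\tfrac43. \tag{A1}
$$

*Formula for $S_1$.* Let $\tau(u)=\sum_{m>u}(X_m-5)$ for $u\ge1$. For $M=6,12,\dots$ and $c=3,9,15,\dots$,
$$
\tau(u)=\begin{cases}1/M,&M-1\le u<M+1,\\ 12/c-2/(c-1),&c-2\le u<c,\\ 12/c-2/(c+1),&c\le u<c+2.\end{cases}
$$
Indeed, this function tends to zero, and by Eq. (9) it drops by $X_m-5$ at each $m\ge3$. On $[c-2,c+2)$ it satisfies
$$
10/(c+1)\le\tau\le10/(c-1). \tag{A2}
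$$
Exchanging sum and integral gives
$$
10\,\omega^2S_1=\int_\omega^{3\omega}\big(\tau(\omega)-\tau(u)\big)(3\omega-u)\,\mathrm du. \tag{A3}
$$
Thus $5S_1$ is $\tau(\omega)$ minus a weighted average of later values of $\tau$. In particular $S_1\le\tau(\omega)/5$.

*Upper bound.* We use $\pi^2/12>0.82$. On $[1,3)$ we have $\tau=3$, and Eq. (A1) gives $S\le(\omega-1/\omega)/8+0.617$. On $[3,5)$ we have $\tau=7/2$ and $S\le\frac13+\frac4{27}+0.7$. For $\omega\ge5$ we have $\omega\tau(\omega)<14$. Consequently:

- On $[1,2]$, $S<0.81$ and $p(1/\omega)\ge1$.
- On $[2,5)$, $S<1.2$ and $p(1/\omega)\ge1.5$.
- On $[5,\infty)$, $\omega S<5$ and $\omega\,p(1/\omega)=12-20/\omega\ge8$.

*Lower bound for $1\le\omega\le2$.* All summands in Eq. (10) are nonnegative. Keeping only $m=1$ and $m=3$, with $X_3=9/2$, gives
$$
S\ge(1-1/\omega)^2\,(91/40-\omega)\ge0.
$$

*Lower bound for $\omega\in[c-2,c+2)$ with $\omega\ge2$.* By Eq. (A2), a later value of $\tau$ can exceed $\tau(\omega)$ only if $\omega<c$, and then by at most $4/(c^2-1)$. Hence $\omega S_1\ge-4c/[5(c^2-1)]\ge-0.3$. Equation (A1) gives $\omega S_0\ge1/3$, so $S>0$.

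*Lower bound for $\omega=M+v$ with $-1\le v<1$.* Here Eq. (A1) gives
$$
\omega^2S_0=M+(v^3-v)/8-P(3\omega/2)\ge M-0.1 .
$$
With $J=3M+3$, Eq. (A3) gives
$$
-10\,\omega^2S_1\le I:=\int_{M+1}^{J}\big(\tau(u)-1/M\big)_+(J-u)\,\mathrm du .
$$
It remains to show that $I\le10M-1$.

The difference $\tau-1/M$ is positive exactly on the intervals $[c-2,c+2)$ within the range of integration. The last one, $c=J$, contributes at most $20/J<1$. By convexity of $(J-u)/u$, each of $c=M+3,M+9,\dots,3M-3$ contributes at most $4\Phi(c)$, where
$$
\Phi(u)=(J-u)(10/u-1/M).
$$
For $M=6$ this gives $I\le4(34/3+3)+1<59$. For $M\ge12$, convexity of $\Phi$ and $30\log3<33$ give
$$
I\le\frac23\int_M^{3M}\Phi+1=\frac23\big[(30\log3-22)M+30\log3-6\big]+1\le\frac{22}3M+19\le10M-1 .
$$
These cases cover all $\omega\ge1$, which proves Eq. (11). ∎

## References

[1] W. Ren and E. Atkins, Int. J. Robust Nonlinear Control **17**, 1002 (2007).

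[2] F. Baumann, I. M. Sokolov and M. Tyloo, *Periodic coupling inhibits second-order consensus on networks*, arXiv:2008.08163.

[3] K. Chikmagalur and B. Bamieh, *Parametric resonance in networked oscillators*, arXiv:2406.11117.

[4] B. Kauffman and J. Paulose, *Full-band reciprocal parametric amplification in coupled oscillator arrays*, arXiv:2607.16539.

[5] D. Sjöberg, M. Gustafsson and R. Seviour, *A sum rule and physical bound for electromagnetic band gap structures*, Proc. ICEAA 2013, p. 1236.

[6] E. Korotyaev, *Inverse problem for periodic "weighted" operators*, J. Funct. Anal. **170**, 188 (2000).

[7] L. Arnold, G. Papanicolaou and V. Wihstutz, SIAM J. Appl. Math. **46**, 427 (1986).

[8] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators* (Springer, 1992).

[9] B. McMillan, *History of a problem*, J. Soc. Ind. Appl. Math. **3**, 119 (1955).

[10] S. Torquato, *Necessary conditions on realizable two-point correlation functions of random media*, arXiv:cond-mat/0606577.

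[11] D. Chen and S. Torquato, *Designing disordered hyperuniform two-phase materials with novel physical properties*, arXiv:1709.09997.

[12] H. S. Patel and R. G. Hoft, IEEE Trans. Ind. Appl. **IA-9**, 310 (1973).

[13] N. I. Akhiezer and M. G. Krein, *Some Questions in the Theory of Moments* (AMS, 1962).

[14] M. Born and E. Wolf, *Principles of Optics*, 7th ed. (Cambridge, 1999), Sec. 9.2.1.

[15] H. Furstenberg and H. Kesten, Ann. Math. Stat. **31**, 457 (1960).
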